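# Limits of the Gram–Charlier approximation to von Neumann entanglement entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of von Neumann entropy under the Hilbert–Schmidt ensemble has been approximated by inserting exact cumulants into a Gram–Charlier series. We determine how far this approximation can be improved by adding cumulants, with the error measured in the uniform norm on densities. Let the subsystem dimensions $m\le n$ grow with $m/n\to c\in(0,1]$. Put $\beta=2/(c(2-c))$ and fix a small $\eta>0$. Among all truncation orders up to $m^{(\beta-\eta)\ln m}$, the smallest error is $\exp(-(2-c+o(1))m^2/(8\ln^2m))$. It is attained with about $(2-c)m^2/(4\ln^2m)$ cumulants. Every order in this range that exceeds $\mathrm e+\eta$ times the optimal one has a diverging error, whereas all orders beyond $m^{(\beta+\eta)\ln m}$ are accurate again. For fixed dimensions $2\le m\le n$ other than $m=n=2$, we also obtain the exact rate of convergence of the series.

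## 1. Introduction and the main results

Entanglement underlies most tasks of quantum information processing, and random pure states provide the benchmark for how much of it to expect. For the bipartite model of Page [1], the von Neumann entropy of a random pure state has been studied largely through its exact cumulants. The mean, variance and third cumulant are found in [1–5]. The fourth cumulant is due to Huang, Wei and Collaku [6], and a recursion that produces every order is due to Huang and Wei [7].

One purpose of these formulas is to approximate the distribution of the entropy. In [5, 6] the third and fourth cumulants are inserted into a Gram–Charlier series, and an improvement is observed numerically. Further gains from further cumulants are anticipated in [6, 7]. Since all cumulants are now available, we ask how much can be gained in this way.

The model is the following. A unit vector is drawn uniformly from $\mathbb C^m\otimes\mathbb C^n$, where $2\le m\le n$. The unordered eigenvalues of the reduced density matrix of the smaller subsystem lie on the simplex $\lambda_i\ge0$, $\sum_i\lambda_i=1$. They follow the Hilbert–Schmidt ensemble, whose density is proportional to

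$$\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_{i=1}^m\lambda_i^{n-m}.\tag{1}$$

The von Neumann entropy is $S=-\sum_i\lambda_i\ln\lambda_i\in[0,\ln m]$. In terms of polygamma functions, its first two cumulants are [1–4]

$$\kappa_1=\psi_0(mn+1)-\psi_0(n)-\frac{m+1}{2n},$$

$$\kappa_2=-\psi_1(mn+1)+\frac{m+n}{mn+1}\psi_1(n)-\frac{(m+1)(m+2n+1)}{4n^2(mn+1)}.\tag{2}$$

Write $\sigma=\sqrt{\kappa_2}$, and let $f$ be the density of $X=(S-\kappa_1)/\sigma$. With $H_j$ the probabilist's Hermite polynomials, the type-A Gram–Charlier approximation of order $K$ and its error are

$$f_K(x)=\frac{\mathrm e^{-x^2/2}}{\sqrt{2\pi}}\sum_{j=0}^K\frac{\mathbb E[H_j(X)]}{j!}H_j(x),\qquad \mathcal E_K=\sup_x|f(x)-f_K(x)|.\tag{3}$$

The function $f_K$ is determined by the first $K$ cumulants. The approximation of [5] is $f_3$, and that of [6] is $f_4$.

We first consider the regime

$$m,n\to\infty,\qquad m/n\to c\in(0,1].\tag{4}$$

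Here (2) gives $\kappa_1=\ln m-m/(2n)+O(1/n)$ and $mn\sigma^2\to c(2-c)/4$. Define

$$\tau=\frac{mn\sigma}{\ln m},\qquad \ell=\frac{\kappa_1}{\sigma},\qquad\beta=\frac2{c(2-c)},$$

so that

$$\tau^2\sim\frac{(2-c)m^2}{4\ln^2m},\qquad \ell^2\sim2\beta\,mn\ln^2m,\qquad\tau\ell\sim mn.\tag{5}$$

**Proposition 1.** *Fix $R>0$ and $\eta\in(0,\beta)$. In the regime (4) there is $\eta'>0$ such that the following statements hold for large $m$, uniformly in $K$.*

*(a) If $1\le K\le R\tau^2$, then*

$$\ln\mathcal E_K=\frac K2\ln\frac K{\mathrm e\tau^2}+o(\tau^2).\tag{6}$$

*(b) If $(\mathrm e+\eta)\tau^2\le K\le m^{(\beta-\eta)\ln m}$, then $\mathcal E_K\ge\mathrm e^{\eta'\tau^2}$. If in addition $K\ge2\ell^2/5$, then*

$$\ln\mathcal E_K=\frac{\ell^2}4-\frac{mn}2\ln K+o(\ell^2).\tag{7}$$

*(c) If $K\ge m^{(\beta+\eta)\ln m}$, then $\mathcal E_K\le K^{-\eta'n^2}$.*

The lower bounds hold for each individual order. Parts (a) and (b) therefore give

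$$\min_{1\le K\le m^{(\beta-\eta)\ln m}}\mathcal E_K=\exp\left(-\frac{(2-c+o(1))\,m^2}{8\ln^2m}\right),\tag{8}$$

with the minimum attained at $K\sim\tau^2$. In particular, no truncation of polynomial order improves on (8). Part (c) shows that the constant $\beta$ in the range of (8) cannot be increased. Table 1 illustrates the case of equal dimensions.

**Table 1.** Error of the approximation (3) for $m=n\to\infty$, with $\theta$ fixed.

| Order $K$ | $\ln\mathcal E_K$ |
|---|---|
| $K\sim m^2/(4\ln^2m)$ | $-(1/8+o(1))\,m^2/\ln^2m$ |
| $K\sim\mathrm e\,m^2/(4\ln^2m)$ | $o(m^2/\ln^2m)$ |
| $K\sim m^{\theta\ln m}$, $0<\theta<2$ | $(1-\theta/2+o(1))\,m^2\ln^2m$ |
| $K\ge m^{\theta\ln m}$, $\theta>2$ | at most $-\eta'm^2\ln K$ |

The second result concerns fixed dimensions. For $1\le k\le m$, put

$$b_k=(m-k)(n-k),\qquad\nu_k=\frac{k^2-1}2+b_k.\tag{9}$$

The exponent $\nu_k$ has a unique minimizer $k_*$, namely the smaller of $m$ and the integer nearest to $(m+n)/3$. Write $\nu=\nu_{k_*}$.

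**Proposition 2.** *Fix $2\le m\le n$ with $(m,n)\ne(2,2)$. As $K\to\infty$, the error $\mathcal E_K$ lies between two positive constant multiples of*

$$K^{-(\nu-1)/2}(\ln K)^{-b_{k_*}}.\tag{10}$$

For the two cases plotted in [6], the rate is $K^{-2}/\ln K$ when $m=n=4$ and $K^{-10}/\ln^9K$ when $m=n=8$.

Three different kinds of states are responsible for these results.

- The estimate (6) comes from states in which one eigenvalue has left the bulk.
- The estimate (7) comes from nearly separable states, which lie $\ell$ standard deviations below the mean.
- The rate (10) comes from states with $k_*$ equal nonzero eigenvalues. When $n\le2m-2$, these states are not maximally entangled.

The propositions concern the series (3) and say nothing about other ways of reconstructing a density from cumulants. Proposition 1 does not resolve the difference between two fixed orders, so it is compatible with the numerical comparison in [6].

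Convergence criteria for the Gram–Charlier series of a fixed density go back to Cramér [8], and examples of its poor behavior are well known [9]. We are not aware of earlier estimates of $\mathcal E_K$ as a function of $K$ for entanglement entropy. The detachment of one eigenvalue, and the associated scale $mn/\ln m$, were found by Coulomb gas methods in [10, 11]. Giraud [12] obtained piecewise formulas for the density of purity in low dimensions, with break points at flat spectra. Our main tool, a complex change of the eigenvalue variables, adapts an idea that Johansson [13] used for the compact groups; see [14] for the real version in log-gases. The use of concentration on the sphere for entanglement entropy follows [15].

The paper is organized as follows. Section 2.1 expresses the error through generating functions, and section 2.2 introduces the change of variables. Proposition 1 is proved in sections 2.3 and 2.4, and proposition 2 in section 2.5. The appendices contain the proofs of two lemmas.

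## 2. Derivation of the main results

Except in lemma 1 and section 2.5, we work in the regime (4) with $m$ large. The symbols $C,c_1,c_2,\dots$ denote positive constants, and $C$ may change from line to line.

### 2.1. Generating functions and standard tools

It is convenient to use $Y=-X$. From now on $f$ and $f_K$ denote the reflected functions, which leaves $\mathcal E_K$ unchanged. With $t=p+\mathrm iq$, define

$$L(s)=\mathbb E\,\mathrm e^{-sS},\qquad M(t)=\mathbb E\,\mathrm e^{tY}=\mathrm e^{t\ell}L(t/\sigma),\qquad G(t)=\mathrm e^{-t^2/2}M(t)=\sum_{j\ge0}g_jt^j.$$

Then $g_j=\mathbb E[H_j(Y)]/j!$. If $G_K$ is the Taylor polynomial of $G$ of degree $K$, we have

$$r_K(\omega):=\int\mathrm e^{\mathrm i\omega x}(f-f_K)(x)\,\mathrm dx=\mathrm e^{-\omega^2/2}(G-G_K)(\mathrm i\omega).\tag{11}$$

Let $\langle\cdot\rangle_j$ denote the average over the circle $|t|=\sqrt j$. Cauchy's estimate gives $|g_j|\le(\mathrm e/j)^{j/2}\langle\mathrm e^{-p^2}|M(t)|\rangle_j$. Since $\int|\omega|^j\mathrm e^{-\omega^2/2}\mathrm d\omega\le2\pi(j/\mathrm e)^{j/2}$, Fourier inversion yields, in any dimensions,

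$$\mathcal E_K\le\frac1{2\pi}\int|r_K(\omega)|\,\mathrm d\omega\le\sum_{j>K}\big\langle\mathrm e^{-p^2}|M(t)|\big\rangle_j.\tag{12}$$

For the converse direction we use the inequality $|H_j(x)|\le\sqrt{j!}\,\mathrm e^{x^2/4}$ [16]. As $|Y|\le\ell$, it gives $|f_K(x)|\le(K+1)\mathrm e^{(\ell^2-x^2)/4}$. Splitting the integral (11) at $|x|=3\ell$, we obtain

$$|r_K(\omega)|\le6\ell\,\mathcal E_K+\mathrm e^{-\ell^2}\qquad\text{whenever }\ln K=o(\ell^2).\tag{13}$$

We will use five standard results. A function of $\lambda$ is called Lipschitz if it is Lipschitz in the vector $(\sqrt{\lambda_1},\dots,\sqrt{\lambda_m})$. We write $y_i=m\lambda_i$. The average $m^{-1}\sum_ig(y_i)$ has Lipschitz constant at most $2\sup_y\sqrt y\,|g'(y)|$.

**(T1) Concentration** [17]. A symmetric 1-Lipschitz function $F$ is also 1-Lipschitz on the unit sphere of $\mathbb C^{mn}$. Hence $\mathbb P(F\ge\operatorname{median}F+x)\le\mathrm e^{-(mn-1)x^2}$ for $x>0$, and $\mathbb E\,\mathrm e^{a(F-\mathbb EF)}\le\mathrm e^{a^2/(2mn)}$ for real $a$.

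**(T2) Limiting spectrum** [18]. In probability, the empirical law of the $y_i$ tends to the Marchenko–Pastur law, and $\max_iy_i\to(1+\sqrt c)^2\le4$.

**(T3) Weighted polynomials** [19]. If $P$ is a polynomial of degree at most $d$, then $\sup_{x\in\mathbb R}\mathrm e^{-x^2/2}|P(x)|$ is attained in $|x|\le\sqrt{2d}$.

**(T4) Two-constants theorem** [20]. Fix a domain, a compact subset $\mathcal K$ and $d>0$. There is $\vartheta>0$ with the following property. If $F$ is analytic with $|F|\le1$ in the domain, and $|F|\le\epsilon$ on a curve in $\mathcal K$ of diameter at least $d$, then $|F|\le\epsilon^\vartheta$ on $\mathcal K$.

**(T5) Minimum modulus** [21]. Let $F$ be analytic with $|F|\le\mathrm e^a|F(0)|$ on $|\zeta|\le11$, and let $0<d\le1/2$. Every curve in $|\zeta|\le2$ of diameter at least $d$ contains a point where $|F|\ge d^{Ca}|F(0)|$, with $C$ an absolute constant.

Finally, we single out one eigenvalue by writing $\lambda=(1-\varepsilon,\varepsilon\mu)$. Let $\mathbb P'$ be the ensemble (1) with dimensions $(m-1,n-1)$, let $S'$ be the entropy of $\mu$, and put $b=(m-1)(n-1)$. The law of $(\varepsilon,\mu)$ is

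$$C_{m,n}\,\varepsilon^{b-1}\Pi(\varepsilon,\mu)\,\mathrm d\varepsilon\,\mathrm d\mathbb P'(\mu),\qquad\Pi=(1-\varepsilon)^{n-m}\prod_j(1-\varepsilon-\varepsilon\mu_j)^2,\tag{14}$$

where $C_{m,n}=\Gamma(mn)/(\Gamma(b)\Gamma(n)\,m!)=\mathrm e^{O(n\ln n)}$. In these variables,

$$S=-\varepsilon\ln\varepsilon-(1-\varepsilon)\ln(1-\varepsilon)+\varepsilon S'.\tag{15}$$

By (2) and (T2), the conditions $\max_jm\mu_j\le16$ and $S'\le\kappa_1+C\sigma$ hold with $\mathbb P'$-probability at least $1/2$. Let $\mathcal B_a$ be the event that they hold and that $\lambda_1\in[a,a+1/n]$. For $\ln^{-3}m\le a\le0.97$, formulas (14) and (15) give

$$\mathbb P(\mathcal B_a)\ge\mathrm e^{-O(n\ln n)}(1-a)^{mn},\qquad Y\ge(1-o(1))a\ell\ \text{ on }\mathcal B_a.\tag{16}$$

### 2.2. Complex deformation of the eigenvalues

Let $u$ be a smooth real function on $[0,1]$. Put $v(x)=xu(x)$, and suppose that $|v'|\le A$ with $A\ge1$. Define

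$$\bar u=\sum_iv(\lambda_i),\qquad w_i=u(\lambda_i)-\bar u,\qquad w_{ij}=\frac{v(\lambda_i)-v(\lambda_j)}{\lambda_i-\lambda_j}-\bar u,$$

where the quotient is read as $v'(\lambda_i)$ when $\lambda_i=\lambda_j$. These satisfy $|w_i|,|w_{ij}|\le2A$ and $\sum_i\lambda_iw_i=0$. We also put

$$B=-\sum_i\lambda_iw_i\ln\lambda_i,\qquad V=\sum_i\lambda_iw_i^2.$$

**Lemma 1.** *In any dimensions, for complex $s$ and $z$ with $|z|\le1/(8A)$,*

$$L(s)=\mathbb E\big[\mathrm e^{-sS_z}J_z\big].\tag{17}$$

*Here $S_z$ is the entropy evaluated at the point with coordinates $\lambda_i(1+zw_i)$, and*

$$J_z=\frac{1-z\sum_i\lambda_iv'(\lambda_i)/(1+zw_{ii})}{1-z\bar u}\prod_{i,j=1}^m(1+zw_{ij})\prod_{i=1}^m(1+zw_i)^{n-m}.\tag{18}$$

*Suppose further that $-1\le xu'(x)\le0$. Then $B\ge V$. Moreover, if $z=-\mathrm i\delta$ with $0\le\delta\le1/(8A)$, and $s=a+\mathrm i\omega$ with $\omega\ge0$ and $a\ge-\omega$, then*

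$$|\mathrm e^{-sS_z}J_z|\le2\exp\big(2A^2\delta^2mn-aS-\delta\omega B/2\big).\tag{19}$$

*Proof.* For small real $z$, the map $\lambda_i\mapsto\lambda_i(1+zw_i)$ preserves every face of the simplex and is a diffeomorphism of it. Its derivative in $\mathbb R^m$ has entries $(1+zw_{ii})\delta_{ij}-z\lambda_iv'(\lambda_j)$, and every column sums to $1-z\bar u$. The Jacobian on the simplex is thus the full determinant divided by $1-z\bar u$. The map multiplies $\lambda_i-\lambda_j$ by $1+zw_{ij}$. This proves (17) for small real $z$, and analyticity in $z$ extends it.

With $\chi(x)=(1+x)\ln(1+x)-x$, we have

$$S_z=S+zB-\sum_i\lambda_i\chi(zw_i).\tag{20}$$

The assumption on $u'$ gives

$$B=\tfrac12\sum_{i,j}\lambda_i\lambda_j(w_i-w_j)\ln(\lambda_j/\lambda_i)\ge\tfrac12\sum_{i,j}\lambda_i\lambda_j(w_i-w_j)^2=V.$$

Now $|\chi(x)|\le|x|^2$ for $|x|\le1/4$, and $\operatorname{Re}\chi\le0$ on the imaginary axis. For $z=-\mathrm i\delta$ it follows that $S\le\operatorname{Re}S_z\le S+\delta^2V$ and $\operatorname{Im}S_z\le-\delta B+\delta^2V$. Hence $|\mathrm e^{-sS_z}|\le\mathrm e^{-aS-\delta\omega B/2}$. In (18), the fraction has modulus at most 2, and each of the other $mn$ factors has modulus at most $(1+4A^2\delta^2)^{1/2}$. This proves (19). $\square$

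Let $B_0$ denote the function $B$ for the choice $u(x)=-x$. With this choice we always take $A=2$ and $\delta=1/16$.

**Lemma 2.** *For real $q$,*

$$|M(\mathrm iq)|\le4\exp\big(-c_1\min(q^2,n^2)\big).\tag{21}$$

*For $\omega\ge0$ and real $a$ with $|a|\le n^3(1+\omega)^{1/4}$,*

$$|L(a\pm\mathrm i\omega)|+\mathbb E\,\mathrm e^{-aS-\omega B_0/32}\le n^{Cn^2}\sum_{k=1}^mk^{-a}(1+\omega)^{-\nu_k}.\tag{22}$$

*Proof.* For (21), take $u(x)=1/(1+mx)$ and $A=1$. Then $V$ is $O(1)$-Lipschitz, and by (T2) it tends to a positive constant $2v_0$. By (T1), $\mathbb P(V\le v_0)\le\mathrm e^{-c_2mn}$. Lemma 1 gives

$$|M(\mathrm iq)|\le2\mathrm e^{2\delta^2mn}\big(\mathrm e^{-\delta|q|v_0/(2\sigma)}+\mathrm e^{-c_2mn}\big).$$

It suffices to take $\delta$ to be a small constant multiple of $\min(|q|/n,1)$.

For $\omega\le n^{40}$, the bound (22) follows from $\mathrm e^{-aS}\le\max(1,m^{-a})$ and $\nu_k\le n^2$. Let $\omega>n^{40}$, and take $u(x)=-x$. Then $V=\sum_i\lambda_i(\lambda_i-P)^2$, where $P=\sum_i\lambda_i^2\ge1/m$.

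Let $k=k(\lambda)\ge1$ be the number of eigenvalues that are at least $P/2$. Each of them is within $\sqrt{2mV}$ of $P$, and each of the others is at most $4m^2V$. Since the eigenvalues sum to one, the $k$ large ones are within $n^4\sqrt V$ of $1/k$. Consequently $|S-\ln k|\le n^6\sqrt V$. The normalizing constant of (1) is at most $n^{2n^2}$, so integrating (1) over these ranges gives

$$\mathbb P(k(\lambda)=k,\ V\le x)\le n^{Cn^2}x^{(k^2-1)/2}\,x^{(m-k)(n-k)}=n^{Cn^2}x^{\nu_k}.$$

We also have $|a|n^6\sqrt V-\omega V/64\le16a^2n^{12}/\omega\le1$. Therefore

$$\mathbb E\,\mathrm e^{-aS-\omega B_0/32}\le\mathrm e\sum_kk^{-a}\,\mathbb E\big[\mathrm e^{-\omega V/64};\,k(\lambda)=k\big]\le n^{Cn^2}\sum_kk^{-a}\omega^{-\nu_k}.$$

Since $|a|\le\omega$, the bound on $L$ follows from (19) and complex conjugation. $\square$

Note that $\nu\ge m^2/3-1/2$. Use (21) for $|q|$ up to a large fixed power of $n$, and (22) beyond it. For a sufficiently large constant $R_0$, this gives

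$$\sup f\le C,\qquad\int_{|q|\ge R_0\tau/2}|M(\mathrm iq)|\,\mathrm dq\le\mathrm e^{-\tau^2}.\tag{23}$$

### 2.3. Orders up to a multiple of $\tau^2$

The next lemma, proved in appendix A, says that on the scale $\tau$ the variable $Y$ behaves like a Gaussian plus a nonnegative variable $Z$ with an exponential tail.

**Lemma 3.** *Fix $R_0$. There are random variables $Z,\Upsilon\ge0$ and a random function $\Xi(t)$, analytic for $|t|\le R_0\tau$ and real for real $t$, such that*

$$G(t)=\mathbb E\,\mathrm e^{tZ+\Xi(t)},\qquad|\Xi(t)|\le\Upsilon\qquad(|t|\le R_0\tau).\tag{24}$$

*For all fixed $a,y,\epsilon>0$ and $\theta\in(0,1)$,*

$$\mathbb E\,\mathrm e^{a\Upsilon}=\mathrm e^{o(\tau^2)},\qquad\mathbb E\,\mathrm e^{\theta\tau Z}=O(1),\qquad\mathbb P(|Z/\tau-y|\le\epsilon)\ge\mathrm e^{-(y+o(1))\tau^2}.\tag{25}$$

We now prove proposition 1(a). By passing to subsequences, we may assume that $K/\tau^2\to\alpha\in[0,R]$. Take $R_0>2\sqrt R+6$ such that (23) holds. For $0<x\le3$, let $\mathcal C_x$ be the boundary of the region $\{|\zeta|\le R_0,\ \operatorname{Re}\zeta\le x\}$. For $|\omega|\le R_0\tau/2$, Cauchy's formula and (24) give

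$$(G-G_K)(\mathrm i\omega)=\Big(\frac{\mathrm i\omega}\tau\Big)^{K+1}\mathbb E\,I,\qquad I=\frac1{2\pi\mathrm i}\oint_{\mathcal C_x}\frac{\mathrm e^{\tau\zeta Z+\Xi(\tau\zeta)}}{\zeta^{K+1}(\zeta-\mathrm i\omega/\tau)}\,\mathrm d\zeta.\tag{26}$$

The random variable $I$ does not depend on $x$. For each fixed $x$ it satisfies

$$|I|\le Cx^{-K}\mathrm e^{x\tau Z+\Upsilon}.\tag{27}$$

**Upper bound.** Take $x=\theta<1$. Hölder's inequality and (25) give

$$|r_K(\omega)|\le\mathrm e^{o(\tau^2)}\mathrm e^{-\omega^2/2}\big(|\omega|/(\theta\tau)\big)^K\qquad(|\omega|\le R_0\tau/2).$$

They also give $|G|\le\mathrm e^{o(\tau^2)}$ on $|t|\le\theta\tau$, and hence $|g_j|\le\mathrm e^{o(\tau^2)}(\theta\tau)^{-j}$. So the displayed bound holds for $|\omega|>R_0\tau/2$ as well, after adding $|M(\mathrm i\omega)|$ to its right-hand side. Integrating and using (23), we get

$$\mathcal E_K\le\mathrm e^{o(\tau^2)}\Big(\frac K{\mathrm e\theta^2\tau^2}\Big)^{K/2}+\mathrm e^{-\tau^2}.$$

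Letting $\theta\to1$ proves the upper bound in (6).

**Lower bound for $\alpha>0$.** Take $\omega=\sqrt K$. We claim that

$$\operatorname{Re}\mathbb E\,I\ge\mathrm e^{-o(\tau^2)}.\tag{28}$$

Together with (11), (13) and (26), this gives the lower bound in (6).

By (25), there is a sequence $\epsilon_m\to0$ with $\mathbb P(\Upsilon>\epsilon_m\tau^2)\le\mathrm e^{-\tau^2/\epsilon_m}$. By (27) with $x=1/2$ and Hölder's inequality, this event contributes at most $\mathrm e^{-\tau^2}$ to $\mathbb E|I|$. On its complement we distinguish three ranges of $y=Z/\tau$.

For $y\ge3\alpha/2$ use (27) with $x=2/3$, and for $y\le\alpha/2$ use it with $x=2$. By the second estimate in (25), with $\theta\to1$, the two contributions to $\mathbb E|I|$ are at most

$$\exp\big(\alpha\tau^2(\ln\tfrac32-\tfrac12+o(1))\big)\qquad\text{and}\qquad\exp\big(\alpha\tau^2(\tfrac12-\ln2+o(1))\big).$$

Both are exponentially small in $\tau^2$.

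For $\alpha/2<y<3\alpha/2$, consider the phase

$$\phi(\zeta)=y\zeta-(K/\tau^2)\ln\zeta+\Xi(\tau\zeta)/\tau^2.$$

It is real on the positive axis. Near $[1/2,3]$ it differs from $y\zeta-\alpha\ln\zeta$ by a uniform $o(1)$, and so do its derivatives. It therefore has a real critical point $\zeta_0=\alpha/y+o(1)$, with $\phi''(\zeta_0)$ bounded below by a positive constant. On $\mathcal C_{\zeta_0}$, the real part of $y\zeta-\alpha\ln\zeta$ has its only maximum at $\zeta_0$. Laplace's method gives, uniformly,

$$I=\frac{(1+o(1))\,\mathrm e^{\tau^2\phi(\zeta_0)}}{\sqrt{2\pi\tau^2\phi''(\zeta_0)}\;\zeta_0(\zeta_0-\mathrm i\sqrt\alpha)}.$$

Thus $\operatorname{Re}I$ is positive throughout this range, and it equals $\exp(\tau^2(\alpha-\alpha\ln(\alpha/y)+o(1)))$. There is no cancellation, so we may keep only $|y-\alpha|\le\epsilon$. By the last estimate in (25), this part contributes at least $\mathrm e^{-(O(\epsilon)+o(1))\tau^2}$. Since $\epsilon$ is arbitrary, (28) follows.

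**Lower bound for $\alpha=0$.** Suppose that $\mathcal E_K\le\mathrm e^{-\epsilon\tau^2}$ along a subsequence, where $0<\epsilon<1/16$. By (11) and (13), $|G-G_K|\le\mathrm e^{-\epsilon\tau^2/3}$ on the segment from $0$ to $\mathrm i\sqrt\epsilon\,\tau$. We also have $|G-G_K|\le\mathrm e^{o(\tau^2)}$ on $|t|\le3\tau/4$. By (T4), $|G-G_K|\le\mathrm e^{-\epsilon'\tau^2}$ on $|t|=\tau/2$ for some $\epsilon'>0$.

Choose $j\sim\alpha'\tau^2$ with $0<\alpha'<\min(\epsilon',1/16)$. Then $j>K$, and $G-G_j$ is a Taylor remainder of $G-G_K$. Cauchy's estimate gives

$$|(G-G_j)(\mathrm i\sqrt j)|\le2\mathrm e^{-\epsilon'\tau^2}(2\sqrt j/\tau)^j.$$

This contradicts (26) and (28) for the order $j$. Part (a) is proved.

### 2.4. Higher orders

**Upper bounds.** We first show that, on a circle $|t|^2=j\ge2\ell^2/5$,

$$\mathrm e^{-p^2}|M(t)|\le\mathrm e^{o(\ell^2)}\Big(\mathrm e^{\ell^2/4-(p-\ell/2)^2}j^{-(1-o(1))mn/2}+j^{-\nu/2}\Big),\tag{29}$$

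uniformly in $j$. Note that $n^{Cn^2}=\mathrm e^{o(\ell^2)}$.

If $|p|\ge2\ell+j^{1/10}$, the left-hand side is at most $\mathrm e^{-p^2/2}\le\exp(-j^{1/5}/2)\le n^{Cn^2}j^{-n^2}$. Otherwise put $a=p/\sigma$ and $\omega=|q|/\sigma$. For $j\le n^{10}$ we have $|a|\le n^3$. For $j>n^{10}$ we have $\omega\ge\sqrt j$ and $|a|\le n^3j^{1/8}$. In both cases (22) applies and yields

$$\mathrm e^{-p^2}|M(t)|\le n^{Cn^2}\sum_k\mathrm e^{-p^2+px_k}j^{-\nu_k/2},\qquad x_k=\frac{\kappa_1-\ln k}\sigma.$$

For $k\le m/\ln m$ we have $\nu_k\ge(1-2/\ln m)mn$ and $0\le x_k\le\ell$. For the other $k$ we have $x_k=o(\ell)$. This proves (29).

Inserting (29) into (12) and using (5) proves part (c) and the upper bound in (7).

**Lower bound for $K\le2\ell^2/5$.** By part (a), we may assume that $K\ge R\tau^2$ with $R$ a large constant. Let $j=2\lfloor K/40\rfloor$. The functions $f$ and $f_K$ have the same moments up to order $K$. Applying (T3) to $(1+x^2)x^jf_K(x)$, we get

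$$\mathbb E\,Y^j=\int x^jf_K(x)\,\mathrm dx\le\pi(1+2.2K)(2.2K)^{j/2}\sup|f_K|.$$

On the other hand, $x=1.5\sqrt K$ is at most $0.95\ell$. Using (16) with $a=1.01x/\ell$, we get

$$\mathbb E\,Y^j\ge x^j\,\mathbb P(Y\ge x)\ge(2.25K)^{j/2}\mathrm e^{-C\tau\sqrt K}.$$

If $R$ is large enough, these two estimates give $\sup|f_K|\ge\mathrm e^{c_3K}$. Since $\sup f\le C$, part (b) follows in this range.

**Lower bound for $2\ell^2/5\le K\le m^{(\beta-\eta)\ln m}$.** Put

$$\Lambda=\frac{\ell^2}4-\frac{mn}2\ln K,\qquad N(t)=K^{mn/2}L(t/\sigma),\qquad t_*=\frac\ell2+\mathrm i\sqrt{K-\frac{\ell^2}4}.$$

In this range $\Lambda\ge c_4\ell^2$ and $\operatorname{Im}t_*>0.38\ell$. The following lemma is proved in appendix B.

**Lemma 4.** *There is a constant $C_1\ge2$ such that the following bounds hold uniformly in this range of $K$. On the rectangle*

$$\Omega=\{t:\ 2\ell/5\le\operatorname{Re}t\le(C_1+1)\ell,\ \ |\operatorname{Im}(t-t_*)|\le\ell/10\}$$

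*we have $|N|\le\mathrm e^{o(\ell^2)}$. At some point of the segment $t_*+[C_1-1,C_1]\ell$ we have $|N|\ge\mathrm e^{-o(\ell^2)}$.*

Call a quantity *negligible* if it is $O(\mathrm e^{-\epsilon\ell^2})$ for some fixed $\epsilon>0$. Suppose that $\mathrm e^{-\Lambda}\mathcal E_K$ is negligible along a subsequence. We will deduce that $N$ is negligible on the segment in lemma 4, which is a contradiction. Each use of (T4) below is made in the variable $(t-t_*)/\ell$.

*Step 1: a small Cauchy integral.* Define

$$\Phi(t)=t\ell-t^2/2-K\ln t,\qquad W(t)=\mathrm e^{\Phi(t)-\Phi(t_*)}N(t)/t.$$

On the circle $|t|=\sqrt K$ we have $\operatorname{Re}(\Phi(t_*)-\Phi(t))=(p-\ell/2)^2$. There, (29) gives

$$|tW(t)|=\mathrm e^{-\Lambda-p^2}|M(t)|\le\mathrm e^{o(\ell^2)}\big(\mathrm e^{-(p-\ell/2)^2}+\mathrm e^{-\Lambda}\big).\tag{30}$$

The function $W$ is a constant multiple of $G(t)t^{-K-1}$. For $0<\omega<\sqrt K$, Cauchy's formula therefore gives

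$$\left|\frac1{2\pi\mathrm i}\oint_{|t|=\sqrt K}\frac{W(t)\,\mathrm dt}{t-\mathrm i\omega}\right|=\mathrm e^{-\Lambda}|r_K(\omega)|\,\frac{(K/\mathrm e)^{K/2}\,\mathrm e^{\omega^2/2}}{\omega^{K+1}}.\tag{31}$$

For $\sqrt K-\omega\in[\epsilon_1\ell,2\epsilon_1\ell]$, the last fraction is at most $\mathrm e^{C\epsilon_1^2\ell^2}$. Choose the constant $\epsilon_1$ small. Then (13) shows that (31) is negligible on this segment of the imaginary axis, whose points lie at distance between $\ell/2$ and $\ell$ from $t_*$.

*Step 2: localization near $t_*$.* We have $\Phi'(t_*)=0$, $1\le|\Phi''(t_*)|\le2$, and $\Phi'''=O(1/\ell)$ on $\Omega$. So for a small fixed $r>0$, the equation $\xi^2=\Phi(t_*)-\Phi(t)$ defines a conformal map $\xi(t)$ from a neighborhood $\mathcal D\subset\Omega$ of $t_*$ onto the disc $|\xi|\le r\ell$. Its derivative is bounded above and below in modulus.

Fix $\epsilon_2$ much smaller than $r$. Let $\mathcal A$ be the arc of the circle $|t|=\sqrt K$ through $t_*$ on which $|p-\ell/2|\le\epsilon_2\ell$. Let $\bar{\mathcal A}$ be its complex conjugate, and put

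$$\Psi(w)=\frac1{2\pi\mathrm i}\int_{\mathcal A\cup\bar{\mathcal A}}\frac{W(t)\,\mathrm dt}{t-w}.$$

By (30), the rest of the circle makes a negligible contribution to (31). Hence $\Psi$ is negligible on the segment of step 1. Outside the discs of radius $3\epsilon_2\ell$ about $t_*$ and $\bar t_*$, the function $\Psi$ is analytic and bounded by $\mathrm e^{o(\ell^2)}$. By (T4), it is negligible on $\partial\mathcal D$. Consequently

$$\int_{\mathcal A}W(t)T(t)\,\mathrm dt=-\oint_{\partial\mathcal D}\Psi(w)T(w)\,\mathrm dw\tag{32}$$

is negligible for every analytic function $T$ on $\mathcal D$ with $|T|\le\mathrm e^{o(\ell^2)}$.

*Step 3: positivity.* Write $\tilde N(\xi)=N(t(\xi))$, and choose $T(t)=t\,\xi'(t)\,\overline{\tilde N(\bar\xi)}$ with $\xi=\xi(t)$. By lemma 4 this choice is admissible, and (32) becomes

$$\int_{\xi(\mathcal A)}\mathrm e^{-\xi^2}\tilde N(\xi)\overline{\tilde N(\bar\xi)}\,\mathrm d\xi.$$

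The smooth curve $\xi(\mathcal A)$ passes through $0$, and $\operatorname{Re}\xi^2=(p-\ell/2)^2$ along it. Its ends therefore lie in the two opposite sectors where $\operatorname{Re}\xi^2>0$. Join them vertically to the real axis. On these vertical segments $\operatorname{Re}\xi^2\ge\epsilon_2^2\ell^2$, so their contributions are negligible. By Cauchy's theorem,

$$\int_{-\epsilon_2\ell}^{\epsilon_2\ell}\mathrm e^{-\xi^2}|\tilde N(\xi)|^2\,\mathrm d\xi$$

is negligible.

It follows that the integral of $|\tilde N|^2$ over $[-\epsilon_3\ell,\epsilon_3\ell]$ is negligible for a small fixed $\epsilon_3$. Since $|\tilde N'|\le\mathrm e^{o(\ell^2)}$ there, $\tilde N$ itself is negligible on this interval. Applying (T4) in $\Omega$ shows that $N$ is negligible on $t_*+[C_1-1,C_1]\ell$. This contradicts lemma 4, which proves (7) and completes the proof of proposition 1.

### 2.5. Fixed dimensions

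In this subsection, constants may depend on $m$ and $n$. The assumption $(m,n)\ne(2,2)$ ensures that $\nu>1$. We first show that, as $\omega\to+\infty$,

$$L(\mathrm i\omega)=(C_*+o(1))\,k_*^{-\mathrm i\omega}\,\omega^{-\nu}(\ln\omega)^{-b_{k_*}},\qquad\mathbb E\,\mathrm e^{-\omega B_0/32}=O\big(\omega^{-\nu}(\ln\omega)^{-b_{k_*}}\big),\tag{33}$$

where $C_*\ne0$.

Apply lemma 1 with $u(x)=-x$ and $z=-\mathrm i/16$. The continuous function $B_0$ vanishes only at flat spectra, that is, at permutations of $(1/k,\dots,1/k,0,\dots,0)$. Outside small neighborhoods of these points, both integrands are exponentially small in $\omega$.

Near such a point, let $x=(x_1,\dots,x_k)$ be the deviations of the first $k$ eigenvalues from their average, and put $T=-\sum_{j>k}\lambda_j\ln\lambda_j$. At the point itself, $w_{ij}=-1/k$ for $i,j\le k$, and $w_j=1/k$ for $j>k$. Since $\sum_{j>k}\lambda_j=o(T)$, Taylor expansion gives

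$$S_z=\ln k-\frac k2\Big(1-\frac zk\Big)^2|x|^2+\Big(1+\frac zk\Big)T+o(|x|^2+T),$$

$$B_0=(1+o(1))(|x|^2+T/k).$$

The factor $J_z$ tends to a nonzero constant. The density (1) is asymptotic to a positive constant times

$$\prod_{i<j\le k}(x_i-x_j)^2\prod_{k<i<j}(\lambda_i-\lambda_j)^2\prod_{j>k}\lambda_j^{n-m}.$$

Substitute $x=x'/\sqrt\omega$, and $\lambda_j=\lambda_j'/(\omega\ln\omega)$ for $j>k$. This produces the factor $\omega^{-\nu_k}(\ln\omega)^{-b_k}$, and $\omega T\to\sum_j\lambda_j'$ pointwise. The region where $\lambda_j>\omega^{-1/2}$ for some $j>k$ contributes $O(\mathrm e^{-c_5\sqrt\omega})$. Elsewhere $\omega T\ge\frac12\sum_j\lambda_j'$, so (19) justifies dominated convergence.

By homogeneity, the limiting integral for $k^{\mathrm i\omega}L(\mathrm i\omega)$ is a nonzero constant times $A_1^{-(k^2-1)/2}A_2^{-b_k}$. Here $A_1=-\mathrm ik(1-z/k)^2/2$ and $A_2=\mathrm i(1+z/k)$ have positive real parts. The same substitution applies to $\mathbb E\,\mathrm e^{-\omega B_0/32}$. The rank $k_*$ dominates in both cases, which proves (33).

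For the upper bound in proposition 2, consider the circle $|t|^2=j$. If $|p|\le|q|$, then (19) and (33) give

$$|M(t)|\le C\mathrm e^{C|p|}j^{-\nu/2}(\ln j)^{-b_{k_*}}.$$

If $|p|>|q|$, then $\mathrm e^{-p^2}|M(t)|\le\mathrm e^{-j/2+C\sqrt j}$. Since $\langle\mathrm e^{-p^2+C|p|}\rangle_j=O(j^{-1/2})$, the sum (12) is at most a constant times (10).

For the lower bound, take a smooth function $h\ge0$ that is supported in $[2,3]$ and not identically zero. Put $x_*=(\kappa_1-\ln k_*)/\sigma$. The Fourier transform of $h$ is integrable, so

$$\left|\int r_K(\omega)\,\mathrm e^{-\mathrm i\omega x_*}h(\omega/\sqrt K)\,\mathrm d\omega\right|\le C\mathcal E_K.\tag{34}$$

Because $Y$ is bounded, $|g_j|\le C/\sqrt{j!}$. For $\omega\ge2\sqrt K$ this implies

$$\mathrm e^{-\omega^2/2}|G_K(\mathrm i\omega)|\le C(K+1)\mathrm e^{-\omega^2/2}(\mathrm e\omega^2/K)^{K/2}\le C\mathrm e^{-K/2}.$$

We may therefore replace $r_K(\omega)$ in (34) by $M(\mathrm i\omega)$, up to an exponentially small error. By (33), the left-hand side of (34) is then asymptotic to a positive constant times (10). Proposition 2 is proved.

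## 3. Conclusion

We have determined the extent to which exact cumulants can improve the Gram–Charlier approximation of von Neumann entropy in the uniform norm. For large comparable dimensions, the error decreases on the exponential scale up to the order $\tau^2$ and diverges just beyond the order $\mathrm e\tau^2$. It becomes small again only at the order $m^{(\beta+o(1))\ln m}$. For fixed dimensions other than $m=n=2$, the series converges at the rate (10), which is set by the flat spectra of rank $k_*$. Whether other reconstructions from polynomially many cumulants can improve on (8) is not addressed here.

## Appendix A. Proof of lemma 3

### A.1. Eigenvalues outside the bulk

Let $d^2=m^{-1}\sum_i(\sqrt{y_i}-3)_+^2$. The function $d$ is 1-Lipschitz, and by (T2) its median is zero. By (T1),

$$\mathbb E\,\mathrm e^{\theta mn\,d^2}=O(1)\qquad\text{for fixed }\theta<1.\tag{A.1}$$

We have $\ln m-S=m^{-1}\sum_ie(y_i)$, where

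$$e(y)=y\ln y-y+1=\int_0^\infty\frac{x(y-1)^2}{(y+x)(1+x)^2}\,\mathrm dx.\tag{A.2}$$

Fix a small $\gamma>0$, and let $e_\gamma(y)$ be the same integral over $(0,\gamma)\cup(1/\gamma,\infty)$. Both $e$ and $e_\gamma$ are nonnegative, and both increase for $y\ge1$.

For $g=e$ or $g=e_\gamma$, write $g(y)=g(\min(y,16))+g^+(y)$. The supremum of $y\ln y/(\sqrt y-3)^2$ over $16\le y\le m$ is $(1+o(1))\ln m$. Therefore, uniformly in $\gamma$,

$$0\le\frac1m\sum_ig^+(y_i)\le(1+o(1))\,d^2\ln m.\tag{A.3}$$

Define

$$Z=\frac1{m\sigma}\sum_ie_\gamma^+(y_i).$$

Since $\tau\ln m/\sigma=mn$, the bounds (A.1) and (A.3) give the second estimate in (25). In particular, $\mathbb EZ^2=o(1)$.

For $y\ge1$ we have $e_\gamma(y)=y\ln y-O(y\ln(1/\gamma))$. Now fix $y>0$ and consider the event $\mathcal B_a$ with $a=y\tau/\ell$. On this event $Z=(y+o(1))\tau$, provided that $\ln(1/\gamma)=o(\ln m)$. By (16) and (5), its probability is at least $\mathrm e^{-(y+o(1))\tau^2}$. This is the third estimate in (25).

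### A.2. Removal of the Gaussian part

In the rest of this appendix, implied constants may depend on $\gamma$, but $C$ does not. Put

$$Q_x=\frac1m\sum_i\frac1{y_i+x},\qquad D_x=\frac{2m}nx\,\mathbb EQ_x+1-\frac mn+x\ \ge\ x.$$

Apply lemma 1 with

$$u(\lambda)=\int_\gamma^{1/\gamma}\frac{x\,\mathrm dx}{D_x(m\lambda+x)},\qquad A=2\ln(1/\gamma),\qquad s=\frac t\sigma,\qquad z=-\frac t{mn\sigma}.$$

This is allowed for $|t|\le R_0\tau$, because then $|z|\le R_0/\ln m$. From (18), $\ln J_z=zJ_1-z^2J_2/2+O(mn|z|^3)$, where

$$J_l=\sum_{i,j}w_{ij}^l+(n-m)\sum_iw_i^l+O(1),\qquad l=1,2.$$

Using also (20), we obtain

$$M(t)=\mathbb E\exp\big(tU+t^2\Theta/2+O(|t|^3/n)\big),\qquad U=Y-\frac{J_1}{mn\sigma},\qquad\Theta=\frac{2mnB-J_2}{(mn\sigma)^2}.\tag{A.4}$$

The remainder is analytic in $t$, real for real $t$, and uniformly $o(\tau^2)$. Since $Y$ has mean zero and variance one, comparing Taylor coefficients at $t=0$ gives

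$$\mathbb EU=0,\qquad\mathbb EU^2+\mathbb E\Theta=1.\tag{A.5}$$

*The linear term.* Substituting $u$ into $J_1$ gives

$$\frac{J_1}{mn}=\int_\gamma^{1/\gamma}\frac x{D_x}\Big(\frac mnxQ_x^2+\Big(1-\frac mn+x\Big)Q_x-1\Big)\mathrm dx+O\Big(\frac1{mn}\Big).$$

By the definition of $D_x$, the integral equals a constant plus $\int_\gamma^{1/\gamma}xQ_x\,\mathrm dx+U_2$, where

$$U_2=\frac mn\int_\gamma^{1/\gamma}\frac{x^2}{D_x}(Q_x-\mathbb EQ_x)^2\,\mathrm dx.$$

The average over the $y_i$ of the integrand in (A.2) is $x(Q_x-1/(1+x))$. Hence the range $\gamma<x<1/\gamma$ cancels in $U$. Put $U_1=m^{-1}\sum_ie_\gamma(\min(y_i,16))$. Using $\mathbb EU=0$ to identify the constant, we find

$$U-Z=\frac{U_1-\mathbb EU_1}\sigma-\frac{U_2-\mathbb EU_2}\sigma+o(1),\tag{A.6}$$

where the last term is uniform in $\lambda$.

The derivative $e_\gamma'(y)$ is the integral of $x((1+x)^{-2}-(y+x)^{-2})$ over $(0,\gamma)\cup(1/\gamma,\infty)$. Thus $\sqrt y\,|e_\gamma'(y)|\le C\sqrt\gamma$ for $y\le16$, and $U_1$ is $C\sqrt\gamma$-Lipschitz. Each $Q_x$ with $x\ge\gamma$ is $O(1)$-Lipschitz. So (T1) and Jensen's inequality give $\mathbb E\,\mathrm e^{c_\gamma mnU_2}\le2$ for some $c_\gamma>0$. Since $\tau/\sigma=o(mn)$, we conclude from (A.6) that for fixed $a>0$,

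$$\mathbb E\,\mathrm e^{a\tau|U-Z|}\le\mathrm e^{(Ca^2\gamma+o(1))\tau^2},\qquad\mathbb EU^2\le C\gamma+o(1).\tag{A.7}$$

*The quadratic term.* We have

$$B=\bar u(\ln m-S)-\frac1m\sum_iy_iu(\lambda_i)\ln y_i.$$

The last average is $O(1)$-Lipschitz. The functions $\bar u$ and $J_2/(mn)$ are bounded and $O(1)$-Lipschitz, the latter up to an error $O(1/(mn))$. These facts follow by differentiating under the integral that defines $u$, in which $x$ stays in $[\gamma,1/\gamma]$.

Splitting $e$ at 16 and using (A.3), we see that $\Theta$ is an $O(1)$-Lipschitz function plus $O(d^2\ln m)+o(1)$. Now $\tau^4/(mn)=o(\tau^2)$ and $\tau^2\ln m=o(mn)$. Hence (T1) and (A.1) give $\mathbb E\,\mathrm e^{a\tau^2|\Theta-\mathbb E\Theta|}=\mathrm e^{o(\tau^2)}$. By (A.5) and (A.7),

$$\mathbb E\,\mathrm e^{a\tau^2|\Theta-1|}\le\mathrm e^{(Ca\gamma+o(1))\tau^2}.\tag{A.8}$$

Finally, define $\Xi(t)$ as $t(U-Z)+t^2(\Theta-1)/2$ plus the remainder in (A.4). Let $\Upsilon$ be its maximum modulus on $|t|\le R_0\tau$. Then (24) holds. By (A.7), (A.8) and the Cauchy–Schwarz inequality,

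$$\limsup_{m\to\infty}\tau^{-2}\ln\mathbb E\,\mathrm e^{a\Upsilon}\le C(a,R_0)\,\gamma.$$

Letting $\gamma$ tend to zero sufficiently slowly with $m$ gives the first estimate in (25) and preserves the other two. $\square$

## Appendix B. Proof of lemma 4

### B.1. Upper bound

For $t\in\Omega$, write $s=t/\sigma=a+\mathrm i\omega$. Then $2\ell/(5\sigma)\le a\le n^3$ and $\omega\ge\sqrt K$. If $k\le m^{2/3}$, we have

$$\omega^{-\nu_k}\le K^{-mn/2+nk}\le\mathrm e^{n^2}K^{-mn/2}.$$

If $k>m^{2/3}$, then $k^{-a}\le\mathrm e^{-4\ell^2/15}\le K^{-mn/2}$, because $\Lambda>0$. So (22) gives

$$|L(s)|+\mathbb E\,\mathrm e^{-aS-\omega B_0/32}\le n^{Cn^2}K^{-mn/2},\tag{B.1}$$

which proves the first assertion. Here and below, $C$ does not depend on $C_1$ once $m$ is large.

### B.2. Reduction to nearly separable states

Let $t$ range over the segment $t_*+[C_1-1,C_1]\ell$, and put $\rho=|t_*+C_1\ell|/\sigma$. Then $\rho/2\le|s|\le\rho$, and

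$$c_6n^2\ln n\le\ell/\sigma\le\rho\le n^2\sqrt K.$$

Fix a sufficiently small constant $\varepsilon_0\le\mathrm e^{-22}$. With the notation of (14) and (15), define

$$L_1(s)=mC_{m,n}\,\mathbb E'\int_0^{\varepsilon_0\rho/s}\mathrm e^{-sS}\varepsilon^{b-1}\Pi(\varepsilon,\mu)\,\mathrm d\varepsilon,$$

where the integral is along a straight segment. We claim that

$$|L(s)-L_1(s)|\le n^{Cn^2}K^{-mn/2}\exp\big(-\varepsilon_0(C_1-1)\ell/(2\sigma)\big).\tag{B.2}$$

Use (17) with $u(x)=-x$ and $z=-\mathrm i/16$. On the region $\max_i\lambda_i\le1-\varepsilon_0$ we have $S\ge\varepsilon_0$. There $\mathrm e^{-aS}\le\mathrm e^{-\varepsilon_0(a-a_0)}\mathrm e^{-a_0S}$, where $a_0=\ell/(2\sigma)$. By (19) and by (B.1) at $t=t_*$, the contribution of this region satisfies the bound (B.2).

The rest of the simplex consists of $m$ copies of the region $\sum_{j\ge2}\lambda_j\le\varepsilon_0$. Regard $\lambda_2,\dots,\lambda_m$ as complex coordinates, and consider the holomorphic form given by $\mathrm e^{-sS}$ times the density (1). Both (17) and $L_1$ integrate this form over an image of the region under a map $\lambda_j\mapsto\gamma_j\lambda_j$. In (17) the multipliers are $\gamma_j=1+zw_j$, with $1/2\le w_j\le1$. In $L_1$ they are $\gamma_j=\rho/s$.

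Interpolate linearly between these two choices. Throughout the interpolation,

$$\operatorname{Re}\gamma_j>0,\qquad1/32\le|\gamma_j|\le2,\qquad\operatorname{Re}(s\gamma_j)\ge|s|/32.$$

By Stokes' theorem, the two integrals differ by the integral over the set swept out by the boundary. A face $\lambda_j=0$ stays in the hyperplane $\lambda_j=0$ and contributes nothing. On the image of the face $\sum_{j\ge2}\lambda_j=\varepsilon_0$,

$$\operatorname{Re}(sS)=\sum_{j\ge2}\operatorname{Re}(s\gamma_j)\lambda_j\ln(1/\lambda_j)+O(\varepsilon_0|s|)\ge\varepsilon_0|s|,$$

if $\varepsilon_0$ is small enough. This face therefore contributes at most $n^{Cn^2}\mathrm e^{-\varepsilon_0(a+\omega)/2}$. Since $\mathrm e^{-\varepsilon_0\omega/2}\le n^{Cn^2}\omega^{-mn}\le n^{Cn^2}K^{-mn/2}$, the claim (B.2) follows.

### B.3. Lower bound for $L_1$

Write $s=\rho\mathrm e^\zeta$, and substitute $\varepsilon=x/s$. With $\chi_1(\varepsilon)=-(1-\varepsilon)\ln(1-\varepsilon)/\varepsilon$, the function $F(\zeta)=s^bL_1(s)$ becomes

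$$F(\zeta)=mC_{m,n}\,\mathbb E'\int_0^{\varepsilon_0\rho}x^{b-1}\exp\Big(-x\Big(\ln\frac\rho x+S'+\zeta+\chi_1\Big(\frac xs\Big)\Big)\Big)\Pi\Big(\frac xs,\mu\Big)\mathrm dx.$$

This expression is analytic for $|\zeta|\le11$. In that disc $|x/s|\le\mathrm e^{-11}$, so $\ln|\Pi|=O(n)$ and $\operatorname{Re}\chi_1\ge0$. For $\zeta=0$ we also have $\chi_1\le1$. Put

$$\mathcal I(h)=\int_0^{\varepsilon_0\rho}x^{b-1}\mathrm e^{-x(\ln(\rho/x)+S'+h)}\,\mathrm dx.$$

Then

$$|F(\zeta)|\le\mathrm e^{O(n)}mC_{m,n}\,\mathbb E'\mathcal I(-11),\qquad F(0)\ge\mathrm e^{-O(n)}mC_{m,n}\,\mathbb E'\mathcal I(1).$$

Restricting the integral to $x\le b/\ln\rho$ gives

$$\mathcal I(1)\ge b^{-1}\mathrm e^{-3b}(b/\ln\rho)^b.\tag{B.3}$$

In particular, $F(0)\ge\mathrm e^{-O(n^2)}$.

We next compare $\mathcal I(-11)$ with $\mathcal I(1)$. Let $l=\ln(\rho/b)$. Then $\mathrm e^l\ge c_6\ln n$ and $l=O(\ln^2n)$.

For $x\le\sqrt{\rho b}$, substitute $x=(1+30/l)x'$. Since $\ln(\rho/x')\ge l/2$, we have

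$$x\big(\ln(\rho/x)+S'-11\big)\ge x'\big(\ln(\rho/x')+S'+1\big).$$

This part of $\mathcal I(-11)$ is thus at most $(1+30/l)^b\,\mathcal I(1)$.

For $x>\sqrt{\rho b}$, the integrand is at most $x^{b-1}\mathrm e^{-x}$. This part is thus at most $b^{-1}(2b)^b\exp(-b\mathrm e^{l/2}/2)$. That is smaller than the right-hand side of (B.3), because $\ln\rho=O(\mathrm e^l)$.

Together these estimates give

$$|F(\zeta)|\le\mathrm e^{O(b/l+n)}F(0)\qquad(|\zeta|\le11).$$

As $t$ traverses its segment, $\zeta$ traces a curve in $|\zeta|\le2$ of diameter at least $b/\rho=\mathrm e^{-l}$. By (T5), at some point of this curve,

$$|F|\ge\mathrm e^{-O(b+nl)}F(0)\ge\mathrm e^{-O(n^2)}.$$

At that point $|L_1(s)|\ge\rho^{-b}\mathrm e^{-O(n^2)}\ge n^{-3n^2}K^{-mn/2}$. Since $\ell/\sigma\ge c_6n^2\ln n$, we can choose the constant $C_1$ so that (B.2) is at most half of this bound. Then $|N(t)|\ge n^{-3n^2}/2=\mathrm e^{-o(\ell^2)}$. $\square$
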